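# Better Covariates and Peakedness in Rerandomized $2^K$ Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization makes the factorial effect estimators in a $2^K$ experiment more peaked than complete randomization does. We ask whether more predictive covariates make them more peaked still, so that every symmetric convex set around the true effects gains asymptotic probability. The answer depends on the balance criterion and on the number $L$ of covariates. For the Mahalanobis distance criterion, with or without tiers, the answer is always yes, and we find the sharp constant measuring the gain. For convex criteria that combine the tier distances, such as weighted sums, the guarantee holds for $m$ factorial effects if and only if $L=1$ or $L\geq m+2$. Outside this range, replacing a prognostic covariate by noise can shrink the 95% quantile region. Every convex, affinely invariant criterion has the guarantee for the main effects once $L>2^K$, and for all effects jointly once $L>2^{K+1}$. The last bound is sharp up to a factor of two.

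## 1. Introduction

Rerandomization discards treatment assignments that balance the covariates poorly (Morgan and Rubin, 2012). Branson, Dasgupta and Rubin (2016) brought it to $2^K$ factorial experiments. Li, Ding and Rubin (2020), henceforth LDR, derived the joint asymptotic distribution of the effect estimators. They proved that it is more peaked, in the sense of Sherman (1955), than under the completely randomized factorial experiment (CRFE).

That result compares some covariates with none. An experimenter who has decided to rerandomize must instead compare one set of covariates with another. Suppose that one set explains more of the variance of every linear combination of the potential outcomes. Does it give a more peaked estimator? The limiting distributions are not Gaussian, so their covariance matrices do not settle this question.

Earlier work covers three special cases. First, for a scalar estimator under Mahalanobis criteria, quantile ranges shrink as the squared multiple correlations grow (Li, Ding and Rubin, 2018; see also Das Gupta et al., 1972). Second, LDR's Theorems 5 and 10 treat a vector of estimators, but for a single family of ellipsoids. With tiers, they also need several matrices to be simultaneously diagonalizable (their Condition 2). Third, Royen's (2014) proof of the Gaussian correlation inequality gives monotonicity when the entire cross-covariance between estimator and imbalance is multiplied by a scalar. Lu et al. (2023, Proposition 2) and Zhao and Ding (2024) give rerandomization results of this third type. A better covariate, however, usually changes the cross-covariance in some directions only.

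Recent work on the choice of criterion concentrates on variances (Schindl and Branson, 2024; Han and Deng, 2026). The review by Ribeiro Junior and Branson (2025) lists this choice as unresolved for multi-arm experiments.

We study the question for three classes of criteria. Under LDR's criteria, better covariates always help. This holds for all symmetric convex sets, needs no diagonalization condition, and has a quantitative form with a sharp constant. Under criteria that combine the tier distances, better covariates can hurt, and we find exactly the numbers of covariates for which this can happen. Under arbitrary convex, affinely invariant criteria, they help once the covariates are numerous enough.

The proofs start from standard tools: Gaussian interpolation with integration by parts, Lindeberg's replacement method, and the inequalities of Anderson (1955) and Prékopa (1973). The main step is to write the change in a probability as an average over symmetric log-concave distributions.

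Section 2 sets up the problem. Sections 3, 4 and 5 treat the three classes. Section 6 revisits LDR's education example, and Section 7 lists what remains open. The Supplementary Material gives the proofs.

## 2. Notation for a rerandomized $2^K$ factorial experiment

### 2.1. Potential outcomes and covariates

There are $n$ units, $K\geq2$ factors, $Q=2^K$ treatment combinations and $F=Q-1$ factorial effects. Let $g_1,\ldots,g_F\in\{-1,1\}^Q$ be the generating vectors of the effects, and let $g_0$ be the vector of ones. These vectors are orthogonal and form a group under element-wise multiplication. We write $g_f\circ g_k=g_{f\star k}$ and $B=2^{-(K-1)}(g_1,\ldots,g_F)'$.

Unit $i$ has fixed potential outcomes $Y_i\in\mathbb R^Q$ and covariates $x_i\in\mathbb R^L$. The average factorial effects are $\tau=B\bar Y$. The estimator $\hat\tau$ replaces $\bar Y$ by the observed means in groups of sizes $n_1,\ldots,n_Q$. The target of inference is $C\tau$, for a fixed $m\times F$ matrix $C$. We assume LDR's regularity condition throughout.

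**Condition 1.** As $n\to\infty$ with $K$ and $L$ fixed,

1. $n_q/n\to r_q>0$ for each $q$;
2. the finite population covariance matrix of $(Y_i,x_i)$ converges, and the limit of its block $S_{xx}$ is nonsingular;
3. $\max_i\|Y_i-\bar Y\|^2+\max_i\|x_i-\bar x\|^2=o(n)$.

Population covariances below denote their limits, and $\geq$ between symmetric matrices is the positive semi-definite order. Define
$$
\beta=(\beta_1,\ldots,\beta_L)=S_{Yx}S_{xx}^{-1/2}\in\mathbb R^{Q\times L},\qquad S=\beta\beta'.
$$
Thus $S$ is the covariance matrix of the linear projection of $Y_i$ on $x_i$. A tilde marks the corresponding quantity for a second vector $\tilde x_i\in\mathbb R^L$ of covariates on the same units.

**Definition 1.** The covariates $x$ are *better* than $\tilde x$ if $S\geq\tilde S$.

When the effects are additive, $S$ is a multiple of $g_0g_0'$, and Definition 1 simply compares two values of $R^2$.

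### 2.2. Balance criteria

Let $\hat X$ be the $Q\times L$ matrix of covariate means in the treatment groups. Let $\Lambda$ be the lower triangular Cholesky factor of $B\,\mathrm{diag}(1/r_q)B'$. The standardized imbalance is the $F\times L$ matrix
$$
\hat D=\sqrt n\,\Lambda^{-1}B\hat XS_{xx}^{-1/2},
$$
computed with the finite-$n$ values of $r_q$ and $S_{xx}$.

A criterion accepts an assignment when $\hat D\in\mathcal A$, where $\mathcal A$ is a closed set of positive Lebesgue measure whose boundary has measure zero. An invertible affine transformation of the covariates multiplies $\hat D$ on the right by an orthogonal matrix. We consider *affinely invariant* criteria, for which $\mathcal AO=\mathcal A$ for every orthogonal $L\times L$ matrix $O$. A criterion is *convex* if $\mathcal A$ is convex.

To define tiers, split the rows of $\hat D$ into $H$ consecutive blocks of sizes $F_1,\ldots,F_H$. Let $M_h$ be the sum of squares of the $d_h=LF_h$ entries in block $h$. The Cholesky factor carries out a Gram–Schmidt orthogonalization, so $M_h$ is LDR's Mahalanobis distance for tier $h$. Their design $\mathrm{ReFMT_F}$ requires $M_h\leq a_h$ for all $h$. Their design ReFM is the case $H=1$.

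### 2.3. Asymptotic sampling distribution and peakedness

Let $V$ be the asymptotic covariance of $\sqrt n\,C(\hat\tau-\tau)$ under the CRFE. For $b\in\mathbb R^Q$, define the $m\times F$ matrix
$$
T(b)=CB\,\mathrm{diag}(b_q/r_q)\,B'(\Lambda')^{-1},
$$
which is linear in $b$.

By LDR's Proposition 1, $\sqrt n\,C(\hat\tau-\tau)$ and $\hat D$ have a joint centered Gaussian limit under the CRFE. The limit $D=(D_1,\ldots,D_L)$ of $\hat D$ has independent $\mathcal N(0,1)$ entries, and the covariance of the estimator with column $D_l$ is $T(\beta_l)$. Since $\mathcal A$ is a continuity set, under rerandomization $\sqrt n\,C(\hat\tau-\tau)$ converges weakly to
$$
\phi\sim V_0^{1/2}\varepsilon+\sum_{l=1}^LT(\beta_l)D_l\ \Big|\ D\in\mathcal A,
\qquad V_0=V-\sum_{l=1}^LT(\beta_l)T(\beta_l)'. \tag{2.1}
$$
Here and below, $\varepsilon$ and $\varepsilon^*$ are standard Gaussian vectors independent of everything else.

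The law (2.1) depends on $\beta$ only through $S$. Indeed, two $Q\times L$ factors of $S$ differ by an orthogonal matrix $O$, and replacing $\beta$ by $\beta O$ amounts to replacing $D$ by $DO'$.

With tiers, let $D[h]\in\mathbb R^{d_h}$ collect the entries of $D$ in block $h$, and let $\Pi_h$ be the coordinate projection onto the rows of that block. Then
$$
\sum_{l}T(\beta_l)D_l=\sum_{h}A_hD[h],\qquad
W_h\equiv A_hA_h'=\sum_lT(\beta_l)\Pi_hT(\beta_l)', \tag{2.2}
$$
for suitable matrices $A_h$, and $V_0=V-\sum_hW_h$. The map $S\mapsto W_h$ is linear and sends each $bb'$ to a positive semi-definite matrix. Hence
$$
S\geq\tilde S\quad\Longrightarrow\quad W_h\geq\tilde W_h\quad(1\leq h\leq H). \tag{2.3}
$$

For symmetric random vectors, $\phi$ is *more peaked* than $\tilde\phi$, written $\phi\succ\tilde\phi$, if $P(\phi\in\mathcal K)\geq P(\tilde\phi\in\mathcal K)$ for every convex Borel set $\mathcal K=-\mathcal K$.

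**Definition 2.** A criterion *rewards better covariates* for $C\tau$ if $S\geq\tilde S$ implies $\phi\succ\tilde\phi$, for all sequences of populations and group sizes satisfying Condition 1.

Finally, let $\Psi_k$ and $\psi_k$ be the distribution function and density of $\chi^2_k$, with the conventions $\Psi_0=1$ and $\psi_0=0$. Let $\zeta_{d,a}$ be a standard Gaussian vector in $\mathbb R^d$ conditioned to have squared length at most $a$. Its covariance is $v_{d,a}I_d$, where $v_{d,a}=\Psi_{d+2}(a)/\Psi_d(a)<1$ (Morgan and Rubin, 2012). We write $W^{1/2}_d$ for any $m\times d$ matrix $A$ with $AA'=W$. By spherical symmetry, the law of $W_d^{1/2}\zeta_{d,a}$ does not depend on this choice.

## 3. Rerandomization with a threshold for each tier

### 3.1. Exchanging Gaussian for truncated Gaussian variation

Under ReFM, better covariates move covariance from the Gaussian part of $\phi$ to its truncated part. The following theorem gives the exact rate at which the two can be exchanged. For $0<a<\infty$, define
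$$
\kappa_{d,m,a}=\frac{\Psi_k(a)}{\Psi_k(a)+2\psi_k(a)}\leq 1,\qquad k=\max(d-m,0).
$$

**Theorem 1.** Fix $d,m\geq1$, $a>0$ and $c\geq0$. The relation
$$
W_d^{1/2}\zeta_{d,a}\ \succ\ \tilde W_d^{1/2}\zeta_{d,a}+\{c(W-\tilde W)\}^{1/2}\varepsilon \tag{3.1}
$$
holds for all $m\times m$ matrices $0\leq\tilde W\leq W$ with $\mathrm{rank}(W)\leq d$ if and only if $c\geq\kappa_{d,m,a}$.

Appendix A2 proves Theorem 1 by interpolating between the two sides. The derivative along the path is an integral against a radial weight, and this weight decreases with the radius exactly when $c\geq\kappa_{d,m,a}$.

Ordering the covariances in (3.1) requires $c\geq v_{d,a}$. When $d\geq m+2$, the identity $\Psi_{k-2}=\Psi_k+2\psi_k$ gives
$$
\kappa_{d,m,a}=v_{d-m-2,a}.
$$
Thus passing from covariance to peakedness costs exactly $m+2$ degrees of freedom.

### 3.2. Peakedness under ReFM and $\mathrm{ReFMT_F}$

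Write $\kappa_h=\kappa_{d_h,m,a_h}$.

**Corollary 1.** Under $\mathrm{ReFMT_F}$, suppose that $W_h\geq\tilde W_h$ for all $h$. Then
$$
\phi\ \succ\ \phi+\Big\{\sum_{h=1}^H(1-\kappa_h)(W_h-\tilde W_h)\Big\}^{1/2}\varepsilon^*\ \succ\ \tilde\phi. \tag{3.2}
$$
In particular, ReFM and $\mathrm{ReFMT_F}$ reward better covariates for every target, every $L$ and all thresholds.

The estimator with better covariates therefore remains more peaked even after we add the independent noise in (3.2). Increasing a canonical correlation between the estimator and tier $h$, with the canonical directions fixed, increases $W_h$. So Corollary 1 contains the monotonicity statements in LDR's Theorems 5 and 10, removes their Condition 2, and replaces their ellipsoids by all symmetric convex sets.

LDR's Proposition 4 says that peakedness orders covariance matrices, and they note that the converse is false for general random vectors. Under ReFM, the converse is true.

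**Corollary 2.** Under ReFM, for any two vectors of $L$ covariates, the following are equivalent:

- (a) $\phi\succ\tilde\phi$;
- (b) $\mathrm{Cov}(\phi)\leq\mathrm{Cov}(\tilde\phi)$;
- (c) $W_1\geq\tilde W_1$.

Appendix A2 also proves both corollaries.

## 4. Rerandomization combining the tier distances

### 4.1. A sufficient number of covariates

Separate thresholds do not let good balance in one tier compensate for poorer balance in another. A weighted criterion $\sum_h\lambda_hM_h\leq a$ does. In a two-arm setting, Lu et al. (2023) showed that optimal weights can give a smaller variance than tiers.

Call a criterion *decreasing* if it depends only on $(M_1,\ldots,M_H)$, and lowering any $M_h$ preserves acceptance. Examples include weighted sums and bounds on the product of the tier-wise $p$-values. Convexity is not required.

**Theorem 2.** Consider a decreasing criterion with $d_h\geq m+2$ for all $h$. If $W_h\geq\tilde W_h$ for all $h$, then $\phi\succ\tilde\phi$. In particular, every decreasing criterion rewards better covariates when $L\geq m+2$.

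The proof, in Appendix A3, conditions on all tier distances but one. The other tiers are then uniform on spheres, and an $m$ dimensional projection of a sphere in $\mathbb R^d$ is log-concave when $d\geq m+2$.

### 4.2. Failure with fewer covariates

The bound $m+2$ cannot be lowered.

**Theorem 3.** Let $r_1=\cdots=r_Q$, let $C\tau$ consist of any $m$ of the factorial effects, and let $2\leq L\leq m+1$. For every $\alpha\in(0,1)$, there are two tiers, a criterion $M_1+\lambda M_2\leq a$ with $\lambda>0$, and populations with $S\geq\tilde S$ that have the following property.

The density of the first $L-1$ coordinates of $\phi$ is strictly smaller than that of $\tilde\phi$ at every point of a centered ball, and both distributions give this ball probability greater than $1-\alpha$.

When $L=2$, the threshold $a$ can be any positive number.

In the construction, given in Appendix A3, $\tilde x$ comes from $x$ by replacing one prognostic covariate with noise. Take $L=2$, $m=1$ and $\alpha=0.01$. The noise covariate then gives a strictly shorter symmetric quantile range at every level up to 99%, and the acceptance probability can be as small as we like. Covariance matrices cannot detect this reversal, because $S\geq\tilde S$ implies $\mathrm{Cov}(\phi)\leq\mathrm{Cov}(\tilde\phi)$ under every convex criterion (Appendix A4).

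Theorems 2 and 3, together with Theorem 4(i) below, give the exact range.

**Corollary 3.** Let $C\tau$ consist of $m$ of the factorial effects. All convex decreasing criteria reward better covariates if and only if $L=1$ or $L\geq m+2$.

For a single effect, the only exception is $L=2$. For all effects jointly, the exceptions are $2\leq L\leq2^K$.

## 5. Rerandomization with general convex criteria

Some natural criteria are not functions of orthogonalized tier distances. One bounds the Mahalanobis distance between every pair of treatment groups. Another bounds the largest singular value of $\hat D$, in the spirit of Roy's largest root test. A third bounds each effect's Mahalanobis distance without orthogonalization when the group sizes are unequal. All three are convex and affinely invariant.

**Theorem 4.** Consider any convex, affinely invariant criterion, and suppose that $S\geq\tilde S$. Then $\phi\succ\tilde\phi$ in each of the following cases:

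- (i) $\mathrm{rank}(S)\leq1$, which holds if $L=1$ or the effects are additive;
- (ii) $L\geq F+\mathrm{rank}(S)+2$, which holds if $L>2^{K+1}$;
- (iii) $L>2^K$ and $m\leq2K-2$, which covers the $K$ main effects.

Part (i) is a direct application of Royen's theorem. Parts (ii) and (iii) are new. Their proof, in Appendix A4, adds predictive power in small steps to a covariate that has none, and averages over rotations of the other covariates. Part (ii) uses a uniformly random rotation. Part (iii) uses a family of rotations that is linear in its parameter, which is available because the number of treatment combinations is a power of two.

For all effects jointly, Theorem 3 gives a convex counterexample at $L=2^K$. The bound $2^{K+1}$ in part (ii) is therefore sharp up to a factor of two.

## 6. An education example

LDR illustrate their theory with a $2^2$ experiment on academic services and scholarships, using $L=5$ covariates. The two main effects form the first tier, with $\Psi_{10}(a_1)=0.002$. The interaction forms the second, with $\Psi_5(a_2)=0.5$. Table 1 evaluates the constants in Corollary 1 for the two main effects.

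**Table 1.** Fraction of the additional explained covariance that counts as a gain, for $m=2$.

| Tier | $d_h$ | $a_h$ | Covariance, $1-v_{d_h,a_h}$ | Peakedness, $1-\kappa_h$ |
|---|---|---|---|---|
| Main effects | 10 | 1.73 | 0.86 | 0.79 |
| Interaction | 5 | 4.35 | 0.48 | 0.20 |

In the stringent tier, most of the gain in covariance carries over to every symmetric convex set.

This experiment has exactly $2^K+1$ covariates. By Theorem 2, every decreasing criterion rewards better covariates for the three effects jointly. By Theorem 4(iii), every convex criterion does so for the two main effects. With four covariates, the first of these statements would be false.

## 7. Extensions

The proofs of (3.2) and of the first statement of Theorem 2 use only that the blocks $D[h]$ are independent standard Gaussian vectors. These statements therefore also apply to LDR's design with tiers of both covariates and effects. After a rotation of the rows of $D$, Theorem 2 also covers every criterion $\mathrm{tr}(\hat D'N\hat D)\leq a$ with $N\geq0$, provided that $L\geq m+2$.

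Two questions remain open. First, for general convex criteria we have not found the exact number of covariates needed. For all effects jointly, the undecided range is $2^K<L\leq2^{K+1}$. Second, we do not know how large the reversal in Theorem 3 can be. Our examples use a small weight $\lambda$, and for $L\geq3$ also a lenient threshold, so the losses in them are small.

# Supplementary Material

Appendix A1 collects known facts about log-concavity. Appendix A2 proves Theorem 1 and Corollaries 1 and 2. Appendix A3 proves Theorems 2 and 3. Appendix A4 proves Theorem 4.

## A1. Lemmas for peakedness and log-concavity

Let $\mathcal G$ be the class of smooth, even, log-concave functions $\gamma:\mathbb R^m\to[0,\infty)$ that are bounded and have bounded derivatives of every order. Call a random vector *symmetric log-concave* if it is a linear image of a vector with an even log-concave density. Examples are centered Gaussian vectors, $\zeta_{d,a}$, and uniform vectors on centered balls. Linear images and independent sums preserve the property.

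We use Prékopa's (1973) theorem that a marginal of a log-concave function is log-concave. The first lemma goes back to Anderson (1955), Sherman (1955) and Kanter (1977).

**Lemma A1.** Let $\phi$ and $\tilde\phi$ be symmetric random vectors in $\mathbb R^m$, and let $\eta$ be symmetric log-concave and independent of them.

- (a) $\phi\succ\tilde\phi$ if and only if $E\gamma(\phi)\geq E\gamma(\tilde\phi)$ for all $\gamma\in\mathcal G$.
- (b) If $\phi\succ\tilde\phi$, then $\phi+\eta\succ\tilde\phi+\eta$.
- (c) $E\nabla^2\gamma(\eta)\leq0$ for all $\gamma\in\mathcal G$.

*Proof of Lemma A1.* The superlevel sets of $\gamma\in\mathcal G$ are symmetric and convex, which gives one direction of (a).

For the other, let $\mathcal K$ be closed, symmetric and convex, with closed $\delta$-neighborhood $\mathcal K_\delta$. The function $y\mapsto P(y+\delta^2\varepsilon\in\mathcal K_\delta)$ is in $\mathcal G$, and it tends pointwise to the indicator of $\mathcal K$ as $\delta\to0$. Bounded convergence gives the inequality for $\mathcal K$. For a general symmetric convex Borel set, use inner regularity and replace each compact subset $\mathcal C$ by the convex hull of $\mathcal C\cup(-\mathcal C)$.

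By Prékopa's theorem, $y\mapsto E\gamma(y+\eta)$ is in $\mathcal G$, so (b) follows from (a). An even log-concave function is maximized at zero, which gives (c). $\square$

**Lemma A2.**

- (a) The upper left $i\times j$ block $\Theta$ of a uniformly random $N\times N$ orthogonal matrix has an even log-concave density if $N\geq i+j+1$.
- (b) If $\theta$ is uniform on the unit sphere in $\mathbb R^d$, $A$ is $m\times d$, and $d\geq m+2$, then $A\theta$ is symmetric log-concave.

*Proof of Lemma A2.* For $N\geq i+j$, the density of $\Theta$ is proportional to $\det(I-\Theta\Theta')^{(N-i-j-1)/2}$ on the set where $I-\Theta\Theta'$ is positive definite (Eaton, 1989, Chapter 7). This determinant equals that of $\begin{pmatrix}I&\Theta\\ \Theta'&I\end{pmatrix}$, and $\log\det$ is concave on positive definite matrices. This proves (a).

For (b), rotate so that only the first $m$ columns of $A$ can be nonzero, and apply (a) with $(i,j,N)=(m,1,d)$. $\square$

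## A2. Peakedness with a threshold for each tier

*Proof of Theorem 1.* Put $s=\min(m,d)$, so that $k=d-s$. Let $\xi$ consist of the first $s$ coordinates of $\zeta_{d,a}$. All integrals in $z$ are over the ball $\|z\|^2\leq a$ in $\mathbb R^s$.

First, we derive an integration by parts formula. Define $G_k(u)=e^{u/2}\Psi_k(u)$. On the ball, $\xi$ has density $c_0G_k(a-\|z\|^2)$ for a constant $c_0>0$. The identity $\Psi_k=\Psi_{k+2}+2\psi_{k+2}$ holds for all $k\geq0$ and gives $G_{k+2}'=G_k/2$. Since $G_{k+2}(0)=0$, there is no boundary term, and every smooth $f$ satisfies
$$
\int z_jf(z)\,G_k(a-\|z\|^2)\,dz=\int\partial_jf(z)\,G_{k+2}(a-\|z\|^2)\,dz. \tag{A1}
$$

Second, we interpolate. We can write
$$
W=\sum_{j=1}^se_je_j',\qquad\tilde W=\sum_{j=1}^s\mu_je_je_j',\qquad e_j\in\mathbb R^m,\quad0\leq\mu_j\leq1.
$$
To see this, factor $W=AA'$ with $A$ of full column rank. Then $\tilde W=ARA'$ with $0\leq R\leq I$. Diagonalize $R$, and add zero vectors if needed.

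For $0\leq t\leq1$, put $\mu_j(t)=\mu_j+t(1-\mu_j)$ and
$$
X_t(z)=\sum_{j=1}^se_j\Big[\sqrt{\mu_j(t)}\,z_j+\sqrt{c\{1-\mu_j(t)\}}\,\varepsilon_j\Big].
$$
Then $X_1(\xi)$ and $X_0(\xi)$ have the laws of the left and right sides of (3.1).

Fix $\gamma\in\mathcal G$. The function $t\mapsto E\gamma(X_t(\xi))$ is continuous on $[0,1]$. Differentiate it for $0<t<1$, applying (A1) to the terms in $\xi_j$ and Gaussian integration by parts to those in $\varepsilon_j$. This gives
$$
\frac{d}{dt}E\gamma(X_t(\xi))
=-\frac{c_0}{2}\int\mathrm{tr}\big\{(W-\tilde W)\,E\nabla^2\gamma(X_t(z))\big\}\,\omega(a-\|z\|^2)\,dz, \tag{A2}
$$
where $\omega=cG_k-G_{k+2}$. We have $\omega(0)\geq0$ and, for $u>0$,
$$
2\omega'(u)=e^{u/2}\{\Psi_k(u)+2\psi_k(u)\}\,(c-\kappa_{d,m,u}). \tag{A3}
$$

Third, we prove sufficiency. The function $u\mapsto\kappa_{d,m,u}$ is nondecreasing. It is constant when $k=0$, and for $k\geq1$ the ratio
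$$
\Psi_k(u)/\psi_k(u)=u\int_0^1w^{k/2-1}e^{u(1-w)/2}\,dw
$$
increases in $u$. So $c\geq\kappa_{d,m,a}$ implies $\omega'\geq0$ on $(0,a]$. On the ball,
$$
\omega(a-\|z\|^2)=\omega(0)+\int_0^a\omega'(u)\,1\{\|z\|^2\leq a-u\}\,du,
$$
which is a nonnegative mixture of indicators of centered balls.

If $U$ is uniform on such a ball, then $X_t(U)$ is symmetric log-concave, and Lemma A1(c) gives $E\nabla^2\gamma(X_t(U))\leq0$. Since $W-\tilde W\geq0$, the derivative (A2) is nonnegative. Lemma A1(a) now gives (3.1).

Fourth, we prove necessity. Take $e_1,\ldots,e_s$ to be the first $s$ coordinate vectors, $\mu_1=0$, and $\mu_j=1$ for $j>1$. If (3.1) always holds, then $X_1(\xi)\succ X_t(\xi)$ for every $t$. The limit of (A2) as $t\uparrow1$ is therefore nonnegative.

Let $\gamma$ be the $\mathcal N(0,\sigma^2I_s)$ density $\gamma_\sigma$, applied to the first $s$ coordinates. We obtain
$$
\int\partial_1^2\gamma_\sigma(z)\,\omega(a-\|z\|^2)\,dz\leq0.
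$$
The weight is bounded, and it is smooth near zero. As $\sigma\to0$, the integral thus tends to the second derivative of the weight in $z_1$ at zero, which is $-2\omega'(a)$. Hence $\omega'(a)\geq0$, and (A3) gives $c\geq\kappa_{d,m,a}$. $\square$

*Proof of Corollary 1.* Under $\mathrm{ReFMT_F}$,
$$
\phi\sim V_0^{1/2}\varepsilon+\sum_h(W_h)^{1/2}_{d_h}\zeta_{d_h,a_h},
$$
with independent symmetric log-concave terms. The zero vector is more peaked than any symmetric vector, so Lemma A1(b) gives the first relation in (3.2).

For the second, apply Theorem 1 with $c=\kappa_h$ to one tier at a time, adding the other terms by Lemma A1(b). Each step replaces $W_h$ by $\tilde W_h$ and adds $\kappa_h(W_h-\tilde W_h)$ to the Gaussian covariance. The final Gaussian covariance is $V_0+\sum_h(W_h-\tilde W_h)=\tilde V_0$, so the final law is that of $\tilde\phi$. The last assertion follows from (2.3). $\square$

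*Proof of Corollary 2.* Corollary 1 shows that (c) implies (a). Under (a), $|u'\phi|$ is stochastically smaller than $|u'\tilde\phi|$ for every $u$, which gives (b). Finally, $\mathrm{Cov}(\phi)=V-(1-v_{LF,a_1})W_1$ and $v_{LF,a_1}<1$, so (b) implies (c). $\square$

## A3. Peakedness with combined tier distances

In this appendix, $M_h$ denotes $\|D[h]\|^2$.

*Proof of Theorem 2.* Formulas (2.1) and (2.2) define a law for any positive semi-definite $W_h$ with $\mathrm{rank}(W_h)\leq d_h$ and $\sum_hW_h\leq V$. We may therefore change one tier at a time, and assume that only $W_1$ and $\tilde W_1$ differ.

Condition on acceptance and on $(M_2,\ldots,M_H)$. The blocks $D[h]$ are then independent. Because the criterion is decreasing, $D[1]\sim\zeta_{d_1,a}$ for some $a\in(0,\infty]$ determined by $(M_2,\ldots,M_H)$. Each other block is uniform on a sphere. By Lemma A2(b),
$$
\eta=V_0^{1/2}\varepsilon+\sum_{h\geq2}A_hD[h]
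$$
is symmetric log-concave.

The conditional laws of $\phi$ and $\tilde\phi$ are those of $\eta$ plus the left and right sides of (3.1), with $c=1$ and $(W,\tilde W)=(W_1,\tilde W_1)$. They coincide if $a=\infty$. Otherwise, Theorem 1 and Lemma A1(b) order them.

The law of $(M_2,\ldots,M_H)$ given acceptance does not depend on the $W_h$. Averaging over it gives $\phi\succ\tilde\phi$. The last assertion follows from (2.3) and $d_h\geq L$. $\square$

*Proof of Theorem 3.* After discarding coordinates, we may assume that $m=L-1$. Let the target effects be $f_1,\ldots,f_m$. Choose an effect $e\neq f_1$, put it alone in tier 1, and put all others in tier 2. Equal group proportions give $\Lambda=2I$, so the order of the effects is immaterial. Moreover, the $(j,k)$ entry of $T(g_f/2)$ is $1\{f_j\star k=f\}$, for $0\leq f\leq F$.

First, we construct the populations. Let $w_i$ cycle through $\{-1,1\}^{L+2}$, so that its covariance tends to the identity. For $\sigma>0$, set
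$$
2Y_i=\sum_{l=1}^mg_{f_l\star e}\,w_{il}+\sigma g_e\,w_{iL}+\sigma g_0\,w_{i,L+2},
$$
$$
x_i=(w_{i1},\ldots,w_{im},w_{iL})',\qquad\tilde x_i=(w_{i1},\ldots,w_{im},w_{i,L+1})'.
$$
Condition 1 holds, and $S-\tilde S=\sigma^2g_eg_e'/4\geq0$.

With the convention $D_{0,l}=0$, coordinate $j$ of $\sum_lT(\beta_l)D_l$ is
$$
D_{e,j}+\sum_{l\leq m,\ l\neq j}D_{f_j\star f_l\star e,\,l}+\sigma D_{f_j\star e,\,L}.
$$
For $\tilde x$, the last term is absent. Only the first term belongs to tier 1, and no entry of $D$ occurs twice among the $m$ coordinates. Hence
$$
\Delta\equiv W_2-\tilde W_2=\sigma^2\,\mathrm{diag}(1\{f_j\neq e\})\neq0.
$$
The outcomes are exactly linear in $w_i$, so $V$ is the sum of $T(b)T(b)'$ over their coefficient vectors $b$. It follows that $V_0=\sigma^2I$ and $\tilde V_0=\sigma^2I+\Delta$. Put $\Sigma=V_0+W_2=\tilde V_0+\tilde W_2$. When $L=2$, we have $\Sigma=2\sigma^2$.

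Second, we expand the densities in $\lambda$. Write $(D_{e,1},\ldots,D_{e,m})'=\sqrt{M_1}\,\theta$, where $\theta$ consists of $m$ coordinates of a uniform unit vector in $\mathbb R^{m+1}$. The vector $\theta$ is independent of $M_1$ and has density proportional to $(1-\|z\|^2)^{-1/2}$ on the unit ball.

Let $p_0$ be the $\mathcal N(0,V_0)$ density. The density of $\phi$, multiplied by the acceptance probability, is
$$
J(\lambda,y)=E\Big[p_0\big(y-\sqrt{M_1}\,\theta-A_2D[2]\big)\,1\{M_1+\lambda M_2\leq a\}\Big].
$$
Define $\tilde J$ in the same way for $\tilde\phi$. At $\lambda=0$, tier 2 is unconstrained, so $J(0,y)=\tilde J(0,y)$. Next,
$$
J(0,y)-J(\lambda,y)=E\int_{(a-\lambda M_2)_+}^{a}\psi_L(u)\,p_0\big(y-\sqrt u\,\theta-A_2D[2]\big)\,du.
$$
The integrand is bounded because $L\geq2$. It is continuous at $u=a$, uniformly in its other arguments. Since $EM_2<\infty$, dominated convergence gives, uniformly in $y$,
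$$
\begin{aligned}
\lim_{\lambda\downarrow0}\frac{J(0,y)-J(\lambda,y)}{\lambda}
&=\psi_L(a)\,E\big[M_2\,p_0(y-\sqrt a\,\theta-A_2D[2])\big]\\
&=\psi_L(a)\big[d_2\,\pi(y)+\mathrm{tr}\{W_2\nabla^2\pi(y)\}\big].
\end{aligned}
$$
Here $\pi$ is the density of $\sqrt a\,\theta+\Sigma^{1/2}\varepsilon$. The last step uses $E\{(\|N\|^2-d)f(N)\}=E\,\mathrm{tr}\,\nabla^2f(N)$ for $N\sim\mathcal N(0,I_d)$.

The same calculation applies to $\tilde J$, with $\tilde W_2$ in place of $W_2$ and the same $\pi$. Thus, uniformly in $y$,
$$
J(\lambda,y)-\tilde J(\lambda,y)=-\lambda\,\psi_L(a)\,\mathrm{tr}\{\Delta\nabla^2\pi(y)\}+o(\lambda). \tag{A4}
$$

Third, we choose the constants. The density of $\theta$ is integrable, and in the open unit ball it is smooth with positive definite Hessian. Smooth it with the Gaussian covariance $\Sigma/a$, and let this covariance tend to zero through multiples of a fixed positive definite matrix. The Hessians then converge uniformly on compact subsets of the open ball. Hence, for any fixed $\rho<1$, the matrix $\nabla^2\pi$ is eventually positive definite on $\mathcal B=\{y:\|y\|\leq\rho\sqrt a\}$.

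At $\lambda=0$, both $\phi$ and $\tilde\phi$ have the law of $\xi+\Sigma^{1/2}\varepsilon$, where $\xi$ consists of $m$ coordinates of $\zeta_{L,a}$.

- If $L=2$, fix any $a>0$. Choose $\rho<1$ with $P(|\xi|<\rho\sqrt a)>1-\alpha$, and then take $\sigma$ small.
- If $L\geq3$, take $\sigma=1$, $\rho=1/2$ and $a$ large. Markov's inequality applies because $E\|\xi\|^2\leq m$.

In both cases, $\nabla^2\pi$ is positive definite on $\mathcal B$, and $\mathcal B$ has probability greater than $1-\alpha$ at $\lambda=0$. By continuity, the probability bound holds for both laws when $\lambda$ is small.

The trace in (A4) has a positive minimum on $\mathcal B$. So $J(\lambda,\cdot)<\tilde J(\lambda,\cdot)$ on $\mathcal B$ for small $\lambda>0$. Dividing by the common acceptance probability completes the proof. $\square$

## A4. Peakedness with general convex criteria

Write $D=(D_-,D_L)$, where $D_-$ consists of the first $L-1$ columns. Put $p_{\mathcal A}=P(D\in\mathcal A)$ and
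$$
\Phi(D_-)=E\big[(I_F-D_LD_L')\,1\{D\in\mathcal A\}\mid D_-\big].
$$

**Lemma A3.** For a convex, affinely invariant criterion, $\Phi(D_-)\geq0$, and $\Phi(D_-O)=\Phi(D_-)$ for every orthogonal matrix $O$ of order $L-1$.

*Proof of Lemma A3.* The section $\mathcal C=\{y:(D_-,y)\in\mathcal A\}$ is convex. It is symmetric because $\mathcal A$ is invariant under $\mathrm{diag}(I,-1)$. The function $u\mapsto P(u+\varepsilon\in\mathcal C)$ is therefore even and log-concave, and so is maximized at zero. Its Hessian there is $-\Phi(D_-)$. The second claim follows from invariance under $\mathrm{diag}(O,1)$. $\square$

Lemma A3 also gives the covariance comparison quoted in Section 4.2. By invariance, the columns of $D$ given acceptance are uncorrelated, with common covariance $I-E\Phi/p_{\mathcal A}$. Thus
$$
\mathrm{Cov}(\phi)=V-p_{\mathcal A}^{-1}\sum_lT(\beta_l)(E\Phi)T(\beta_l)',
$$
which is nonincreasing in $S$ by the argument for (2.3).

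*Proof of Theorem 4(i).* We use the following form of Royen's (2014) theorem; see also Milman (2025, Section 3.3). Let $(U,U^*)$ be centered Gaussian. Multiply its cross-covariance by $t\in[0,1]$, keeping the marginal covariances fixed. Then $P(U\in\mathcal K,\,U^*\in\mathcal K^*)$ is nondecreasing in $t$ for all closed symmetric convex sets $\mathcal K$ and $\mathcal K^*$.

If $\mathrm{rank}(S)\leq1$, then $\tilde S=t^2S$ for some $t\in[0,1]$, and we may take $\tilde\beta=t\beta$. Apply the theorem to the Gaussian limit of the estimator and $\hat D$ under the CRFE, with $\mathcal K^*=\mathcal A=-\mathcal A$, and divide by $p_{\mathcal A}$. Closed sets $\mathcal K$ suffice, as in the proof of Lemma A1. $\square$

*Proof of Theorem 4(ii) and (iii).* Let $\nu=\mathrm{rank}(S)\leq Q$. By part (i), we may assume that $\nu\geq2$. In both cases $\nu\leq L-1$.

Every matrix between $0$ and $S$ has rank at most $\nu$ and defines a law through (2.1). Write $S-\tilde S$ as a sum of rank one positive semi-definite matrices, and add these one at a time. It then suffices to treat a path $S_t=S_0+tbb'\leq S$, for $0\leq t\leq1$. Let $\phi_t$ have the corresponding law, put $T=T(b)$, and fix $\gamma\in\mathcal G$.

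First, we compare $t$ with $t+\delta\leq1$. Factor $S_t=\sum_{l\leq\nu}b_lb_l'$. We can use $(b_1,\ldots,b_\nu,0,\ldots,0)$ as $\beta$ for $S_t$, and the same matrix with last column $\sqrt\delta\,b$ for $S_{t+\delta}$. Let $V_0$ be the residual covariance for $S_{t+\delta}$, and put
$$
R=V_0^{1/2}\varepsilon+\sum_{l\leq\nu}T(b_l)D_l.
$$
Given $D\in\mathcal A$, the vectors $R+\sqrt\delta\,TD_L$ and $R+\sqrt\delta\,T\varepsilon^*$ have the laws of $\phi_{t+\delta}$ and $\phi_t$.

Expand $\gamma$ around $R$ to second order. The first-order terms have mean zero, because changing the sign of $D_L$ or $\varepsilon^*$ changes neither $R$ nor acceptance. Hence
$$
p_{\mathcal A}\{E\gamma(\phi_{t+\delta})-E\gamma(\phi_t)\}
=-\frac\delta2\,E\,\mathrm{tr}\big\{T'\nabla^2\gamma(R)\,T\,\Phi(D_-)\big\}+O(\delta^{3/2}). \tag{A5}
$$
The expectation on the right is not conditioned on acceptance. The constant in the remainder depends only on $\gamma$ and $T$.

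Second, we show that this expectation is nonpositive. Let $O$ be any random orthogonal matrix of order $L-1$, independent of everything else. Replacing $D_-$ by $D_-O$ preserves its law and, by Lemma A3, the value of $\Phi$. Make this replacement and condition on $D_-$. Then $\Phi(D_-)$ is a fixed positive semi-definite matrix. By Lemma A1(c), it suffices to choose $O$ so that
$$
\sum_{l\leq\nu}T(b_l)(D_-O)_l \tag{A6}
$$
is symmetric log-concave for every fixed $D_-$.

In case (ii), take $O$ uniformly random. Since $L-1\geq F$, we can write $D_-=(U,0)O_0$, with $U$ an $F\times F$ matrix and $O_0$ orthogonal. Then (A6) is a linear function of the upper left $F\times\nu$ block of the uniformly random matrix $O_0O$. Lemma A2(a) applies because $L-1\geq F+\nu+1$.

In case (iii), write $K=4i+j$ with $0\leq j\leq3$. The Hurwitz–Radon theorem (Radon, 1922) provides $8i+2^j$ real matrices $J_u$ of order $2^K$ such that $\sum_u\theta_uJ_u$ is orthogonal for every unit vector $\theta$. Since $2^j\geq2j$, there are at least $2K$ of them. Take $\theta$ uniform on the unit sphere in $\mathbb R^{2K}$, and set
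$$
O=\mathrm{diag}\Big(\sum_{u=1}^{2K}\theta_uJ_u,\ I_{L-1-Q}\Big).
$$
Since $\nu\leq Q$, the vector (A6) is linear in $\theta$. Lemma A2(b) applies because $2K\geq m+2$.

Third, we sum the steps. By (A5), $E\gamma(\phi_{t+\delta})-E\gamma(\phi_t)\geq-c_1\delta^{3/2}$, where $c_1$ does not depend on $t$ or $\delta$. Take $\delta=1/N$, sum over the $N$ steps, and let $N\to\infty$. This gives $E\gamma(\phi_1)\geq E\gamma(\phi_0)$, and Lemma A1(a) completes the proof. $\square$
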